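# On the residual degrees of freedom needed for efficient model averaging to dominate ordinary least squares

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C13, C21

**Keywords:** Dominance; Lower bound; Mean squared error; Model averaging; Unknown variance

## Abstract

This note asks when an estimator can both dominate ordinary least squares (OLS) and be nearly as accurate as the best average of nested models. The setting is a fixed-design normal regression with $p$ regressors, unknown variance $\sigma^2$ and $d$ residual degrees of freedom. Accuracy is measured by the worst-case ratio of the mean squared error to the optimal averaging risk plus $r\sigma^2$, where $\log p\ll r\ll p$.

When $d/\log(p/r)\to c\in(0,\infty]$, there is a sharp threshold at $c=4/(2\log 2-1)\approx10.35$. Below it, the ratio diverges for every estimator that dominates OLS. Above it, Mallows averaging with suitable groups and a modified variance estimate dominates OLS and attains the smallest limiting ratio of any estimator. We find this ratio exactly and locate the threshold to second order.

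## 1. Introduction

Two kinds of guarantee support the Mallows model averaging (MMA) estimator of Hansen (2007). One is efficiency: under suitable conditions, MMA does about as well as the best fixed weights (Wan et al., 2010; Peng et al., 2023). The other is dominance. Hansen (2014) proved that nested MMA has smaller asymptotic risk than OLS when regressors enter in groups of at least four. Zhang et al. (2016) obtained the exact counterpart for normal errors. With $d=n-p$ residual degrees of freedom, MMA has smaller mean squared error (MSE) than OLS if every group after the first has a size $k_m$ with

$$
(d-2)k_m/d\ge4. \tag{1.1}
$$

Related results for known variance appear in Peng (2023) and Chen et al. (2023).

Condition (1.1) suggests that estimating the variance is cheap: groups of five suffice once $d\ge10$, however large $p$ is. Efficiency results ask for more. With the full-model variance estimator, the risk bound of Peng et al. (2023) has a remainder of order $\sigma^2p/d$. Giraud (2008) showed that an exponentially weighted mixture can come within a constant factor of the best single nested model when $d$ is only of order $\log n$; see Baraud et al. (2009) for model selection. These bounds do not give dominance. Hansen (2015) bounded from below the risk of a class of dominating estimators, but with known variance. We know of no result that determines when the two guarantees can hold together.

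This note gives such a result. We first show that any estimator that dominates OLS retains, at every parameter value, a fraction of the OLS risk depending only on $d$. Hence the result of Zhang et al. (2016) cannot be strengthened to include efficiency when $d$ is below a logarithmic threshold, whatever the weights or candidate models. We then attain the threshold by changing the variance estimate in Mallows' criterion.

For example, suppose that efficiency is required up to an additive term $p^a\sigma^2$, with $0<a<1$. Then about $10.35(1-a)\log p$ residual degrees of freedom are necessary and sufficient for dominance together with a bounded risk ratio. The usual MMA estimator needs at least order $p^{1-a}$.

Section 2 defines the estimators and the benchmark. The results are in Section 3, Section 4 contains some remarks, and the Appendix gives the proofs.

## 2. Estimation

Consider the model

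$$
y=X\beta+e,\qquad e\sim\mathrm{Normal}(0,\sigma^2I_n), \tag{2.1}
$$

where $X$ is a fixed $n\times p$ matrix of rank $p\ge4$, $d=n-p\ge1$, and both $\beta\in\mathbb R^p$ and $\sigma^2>0$ are unknown. The usual variance estimator is $\hat\sigma^2=\|y-X\hat\beta_{OLS}\|^2/d$. Throughout, $W$ denotes a $\chi^2_d/d$ variable.

The MSE of an estimator $\tilde\beta$ is $R(\tilde\beta)=E\|X\tilde\beta-X\beta\|^2$, which equals $p\sigma^2$ for OLS. We say that $\tilde\beta$ *dominates* OLS if $R(\tilde\beta)\le p\sigma^2$ for all $(\beta,\sigma^2)$. It *strictly dominates* OLS if the inequality is always strict.

Let $0=v_0<v_1<\dots<v_M=p$ and $k_m=v_m-v_{m-1}$. Write $\hat\beta_m$ for the least squares estimator based on the first $v_m$ regressors, padded with zeros. For $w$ in the unit simplex, put $\hat\beta(w)=\sum_mw_m\hat\beta_m$. Given a variance estimate $\tilde\sigma^2$, the weights are chosen to minimize

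$$
C(w)=\|y-X\hat\beta(w)\|^2+2\tilde\sigma^2\sum_{m=1}^Mw_mv_m. \tag{2.2}
$$

The choice $\tilde\sigma^2=\hat\sigma^2$ gives the MMA estimator studied by Zhang et al. (2016).

We also use a second choice. Let $q=\lfloor p/2\rfloor$, and let $qT$ be the increase in the residual sum of squares when the last $q$ regressors are dropped. For $0<t\le1$ and $A\ge1$, define

$$
\tilde\sigma^2=T\,\phi(\hat\sigma^2/T),\qquad \phi(s)=\min\big[1,\max\{s,(s/t)^A\}\big]. \tag{2.3}
$$

We call the resulting estimator the *modified MMA estimator*. Except at the threshold itself we need only $A=1$, for which

$$
\tilde\sigma^2=\min\{T,\hat\sigma^2/t\}.
$$

The last $q$ regressors thus supply the variance estimate whenever their $F$ statistic is at most $1/t$. This is in the spirit of the pooling rules of Paull (1950).

Our benchmark $R^*=R^*(\beta,\sigma^2)$ is the smallest MSE of a fixed-weight average of all $p$ nested models, of sizes $1,\dots,p$. For an allowance $r\ge1$, define

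$$
\Lambda(\tilde\beta)=\sup_{\beta,\sigma^2}\frac{R(\tilde\beta)}{R^*+r\sigma^2},\qquad
\Gamma(\tilde\beta)=\sup_{\beta,\sigma^2}\frac{R(\tilde\beta)}{p\sigma^2}. \tag{2.4}
$$

Dominance means $\Gamma\le1$. If $\Lambda\to1$, the estimator is asymptotically optimal wherever $R^*$ is of larger order than $r\sigma^2$.

## 3. MSE comparison

Let

$$
H(t)=\frac{t-1-\log t}{2},\qquad \kappa=H(1/2)=\frac{2\log2-1}{4}.
$$

The function $H$ decreases from $\infty$ to $0$ on $(0,1]$, and Chernoff's bound gives $P(W\le t)\le e^{-dH(t)}$ there. The same function governs the tuning condition of Giraud (2008).

Our first result holds for every sample size and every estimator.

**Theorem 1.** *Suppose that $\tilde\beta$ dominates OLS. Let $0<\eta<1/2$ and $B=1/2-\eta$. At every $(\beta,\sigma^2)$,*

$$
\frac{R(\tilde\beta)}{p\sigma^2}\ge\eta^2\max\Big[4\{B(2-B)\}^{d/2},\ \exp\Big\{-dH(B)-(1-B)\sqrt{d\log(1/\eta)}\Big\}\Big]. \tag{3.1}
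$$

*In particular, as $d\to\infty$, uniformly in $p$, $X$, $\tilde\beta$ and the parameters,*

$$
\frac{R(\tilde\beta)}{p\sigma^2}\ge\exp\Big\{-\kappa d-\sqrt{(d\log d)/8}-O(\sqrt d)\Big\}. \tag{3.2}
$$

The proof is in Appendix A.1. For $d=1,2,3$, taking $B=0.1,0.15,0.2$ shows that a dominating estimator retains at least 27%, 13% and 7% of the OLS risk, even at $\beta=0$. With known variance, by contrast, the James–Stein estimator retains only the fraction $2/p$ at $\beta=0$.

We next give a finite-sample condition for dominance.

**Theorem 2.** *Let $M\ge2$ and $k_m\ge k>2A$ for all $m\ge2$, and put $\gamma=1-2A/k$. If*

$$
E\phi(BW)^2\le2\gamma B\,E\phi(BW)\quad\text{for all }B>0, \tag{3.3}
$$

*then the modified MMA estimator strictly dominates OLS.*

**Corollary 1.** *Let $A=1$, $M\ge2$ and $k_m\ge k$ for all $m\ge2$. The modified MMA estimator strictly dominates OLS if*

$$
\Big(2-\frac{d+2}{td}\Big)k\ge4. \tag{3.4}
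$$

Both statements are proved in Appendix A.2. At $t=1$, condition (3.4) coincides with (1.1). Any fixed $t>1/2$ is allowed once $k$ and $d$ are large enough.

For the main results, consider any sequence of designs and allowances such that, as $n\to\infty$,

$$
p\to\infty,\qquad \frac r{\log p}\to\infty,\qquad L:=\log\frac pr\to\infty,\qquad \frac dL\to c\in(0,\infty]. \tag{3.5}
$$

Define $\tau\in(0,1]$ by $H(\tau)=1/c$. Then $\tau>1/2$ exactly when $c>1/\kappa\approx10.35$.

**Theorem 3.** *Assume (3.5).*

*(i) Every sequence of estimators satisfies $\liminf\Lambda\ge1/\tau$.*

*(ii) Every sequence with bounded $\Lambda$ satisfies $\liminf\Gamma\ge\max\{1,1/\tau-1\}$.*

*(iii) With suitable nonrandom groups and tuning constants, the modified MMA estimator satisfies both $\Lambda\to1/\tau$ and $\Gamma\to\max\{1,1/\tau-1\}$.*

Appendices A.3 and A.4 contain the proof. Below the threshold, efficiency therefore forces a loss to OLS by a constant factor. For instance, $\tau=1/3$ corresponds to $c\approx4.63$. The best limiting ratio is then 3, and every estimator with a bounded ratio has a maximum MSE asymptotically at least twice that of OLS.

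The limit $\Gamma\to1$ is weaker than exact dominance, which is the subject of the next theorem. Let $\Lambda_D$ be the infimum of $\Lambda$ over all estimators that dominate OLS.

**Theorem 4.** *Assume (3.5).*

*(i) Suppose that $L\le\kappa d+\alpha\sqrt{(d\log d)/8}$ for some $\alpha\in(0,1)$ and all large $n$. Then $\Lambda_D\to1/\tau\le2$. This limit is attained by modified MMA estimators that strictly dominate OLS for all large $n$.*

*(ii) Suppose that $L\ge\kappa d+\alpha\sqrt{(d\log d)/8}$ for some $\alpha>1$ and all large $n$. Then $\Lambda_D\to\infty$.*

*(iii) If $c<1/\kappa$, then $\Lambda_D=(p/r)^{1-\kappa c+o(1)}$.*

The proof is in Appendix A.5. Above the threshold, exact dominance costs nothing in the limiting ratio. At the threshold, the best ratio among dominating estimators jumps from 2 to infinity, although the unconstrained ratio $1/\tau$ is continuous in $c$. Under (3.5), dominance and $\Lambda\to1$ can hold together if and only if $d/L\to\infty$.

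The usual variance estimate falls well short of these limits.

**Proposition 1.** *For any grouping, the MMA estimator with $\tilde\sigma^2=\hat\sigma^2$ has MSE at least $p\sigma^2E(1-W)_+^2$ at $\beta=0$. Under (3.5), it therefore satisfies $\Lambda\ge\{1+o(1)\}p/(dr)$.*

Appendix A.6 gives the proof.

## 4. Concluding remarks

The finite-sample factor in (1.1) reflects only part of the cost of an unknown variance. An efficient estimator must discard many irrelevant regressors even when $\hat\sigma^2$ happens to be as small as $\tau\sigma^2$. It must then also discard regressors whose population $F$ ratio is nearly $1/\tau$, because the two situations produce similar data. Discarding them is worse than OLS once that ratio exceeds 2. This explains the constant $1/H(1/2)$.

The lower bounds cover non-nested averaging and all other estimators, and they remain valid for any class of error distributions that includes the normal. The constructions use normality and $r/\log p\to\infty$. Smaller allowances, and the window between parts (i) and (ii) of Theorem 4, are not settled here.

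## Appendix

Apply Gram–Schmidt orthonormalization to the columns of $X$, in order. Let $z$, $\theta$ and $\tilde\theta$ be the coordinates of $X\hat\beta_{OLS}$, $X\beta$ and $X\tilde\beta$ in the resulting basis. Then $z\sim\mathrm{Normal}(\theta,\sigma^2I_p)$ is independent of $\hat\sigma^2\sim\sigma^2W$, the MSE is $R=E\|\tilde\theta-\theta\|^2$, and

$$
R^*=\min_{1=\lambda_1\ge\dots\ge\lambda_p\ge0}\ \sum_{i=1}^p\{(1-\lambda_i)^2\theta_i^2+\sigma^2\lambda_i^2\}. \tag{A.1}
$$

### A.1. Proof of Theorem 1

We combine the normal-prior reduction of Efron and Morris (1973) with a change of measure in the manner of Brown and Low (1996). Confounding a random signal with the noise level is also the device behind the unknown-variance lower bounds of Verzelen (2012).

First consider any estimator with finite MSE. By sufficiency and Jensen's inequality, we may take $\tilde\theta$ to be a function of $(z,\hat\sigma^2)$.

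For $0<B\le1$, let $\bar R_B$ be its average MSE when $\sigma^2=B$ and $\theta\sim\mathrm{Normal}(0,(1-B)I_p)$. Thus $\bar R_1$ is the MSE at $(\theta,\sigma^2)=(0,1)$. For every $B$, the marginal law of $z$ is standard normal, $z$ is independent of $\hat\sigma^2\sim BW$, and the posterior law of $\theta$ is $\mathrm{Normal}((1-B)z,B(1-B)I_p)$.

Let $\psi(s)$ be the point of $[0,1]$ nearest to $p^{-1}E\{z^\top\tilde\theta(z,s)\}$, where $z$ is standard normal. This is defined for almost every $s$ and does not depend on $B$. By the Cauchy–Schwarz inequality,

$$
E\|\tilde\theta(z,s)-(1-B)z\|^2\ge p\{\psi(s)-(1-B)\}^2.
$$

Consequently,

$$
\bar R_B\ge pB(1-B)+pE\{\psi(BW)-(1-B)\}^2,\qquad \bar R_1\ge pE\psi(W)^2. \tag{A.2}
$$

Let $f_B$ be the density of $BW$. For $B<1$, $x>0$ and $s\ge B(1-x)$ with $s>0$,

$$
\frac{f_1(s)}{f_B(s)}=B^{d/2}\exp\Big\{\frac{ds(1-B)}{2B}\Big\}\ge\exp\Big\{-dH(B)-\frac{dx(1-B)}2\Big\}.
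$$

Given $\eta\in(0,1)$, take $x=2\sqrt{\log(1/\eta)/d}$. Then $P(W<1-x)\le e^{-dx^2/4}=\eta$. Since $0\le\psi\le1$,

$$
E[\psi(BW)^2\mathbf 1\{W\ge1-x\}]\ge\{E\psi(BW)-\eta\}_+^2.
$$

It follows that, for all $B,\eta\in(0,1)$,

$$
\bar R_1\ge p\{E\psi(BW)-\eta\}_+^2\exp\Big\{-dH(B)-(1-B)\sqrt{d\log(1/\eta)}\Big\}. \tag{A.3}
$$

Also, $\int f_B^2/f_1=\{B(2-B)\}^{-d/2}$, so the Cauchy–Schwarz inequality gives

$$
\bar R_1\ge p\{E\psi(BW)\}^2\{B(2-B)\}^{d/2}. \tag{A.4}
$$

Now suppose that the estimator dominates OLS, and let $B=1/2-\eta$. Then $\bar R_B\le pB$, and (A.2) yields $E\{\psi(BW)-(1-B)\}^2\le B^2$. Hence $E\psi(BW)\ge1-2B=2\eta$. Substituting in (A.3) and (A.4) proves (3.1) at $(0,1)$.

For any other point $(\theta_0,\sigma_0^2)$, apply this conclusion to the estimator

$$
\{\tilde\theta(\theta_0+\sigma_0z,\sigma_0^2\hat\sigma^2)-\theta_0\}/\sigma_0,
$$

which also dominates OLS. Finally, $\eta=d^{-1/2}$ gives (3.2). ∎

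### A.2. Proofs of Theorem 2 and Corollary 1

The averaging estimators are scale equivariant, so we set $\sigma^2=1$ whenever we study them. Write $\hat\sigma^2=W$ and $\tilde\sigma^2=V$.

*The weights.* Let $S_m$ be the sum of $z_i^2$ over group $m$. Following Hansen (2014), use the cumulative weights $\omega_m=w_1+\dots+w_{m-1}$, with $\omega_1=0$. On group $m$ we have $\tilde\theta_i=(1-\omega_m)z_i$. Up to a term free of the weights, (2.2) equals

$$
\sum_{m=2}^M(\omega_m^2S_m-2V\omega_mk_m),\qquad 0\le\omega_2\le\dots\le\omega_M\le1. \tag{A.5}
$$

This is a bounded isotonic regression, with the following standard solution (Robertson et al., 1988, Chapter 1; see also Chen et al., 2023). Form the least concave majorant of the points $(v_m,S_2+\dots+S_m)$, $m=1,\dots,M$. Its maximal linear pieces divide groups $2,\dots,M$ into blocks. If block $j$ has $K_j$ coordinates with mean square $b_j$, the minimizer on that block is

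$$
\hat\omega_j=a_j/b_j,\qquad a_j=\min(V,b_j). \tag{A.6}
$$

The blocks depend on $z$ alone and are locally constant outside a closed null set.

*The risk.* Fix $W$ and put $g(z)=z-\tilde\theta$. Since $0\le s\phi'(s)\le A\phi(s)$ apart from finitely many points,

$$
\ell:=\frac{\partial\log V}{\partial\log T}\in[1-A,1].
$$

Recall that $qT=\sum_{i>p-q}z_i^2$. For $i$ in block $j$, almost everywhere,

$$
\frac{\partial g_i}{\partial z_i}=\hat\omega_j+\mathbf 1\{\hat\omega_j<1\}\,\hat\omega_j\Big(-\frac{2z_i^2}{K_jb_j}+\frac{2\ell z_i^2}{qT}\mathbf 1\{i>p-q\}\Big).
$$

These derivatives are bounded, and $\|g\|\le\|z\|$.

Each slope of the majorant is a minimum of maxima of finitely many mean squares. Hence $g$ is locally Lipschitz wherever $T,S_2,\dots,S_M$ are positive. The excluded set is a finite union of subspaces of codimension at least two, so almost every line parallel to a coordinate axis misses it. Stein's (1981) identity therefore applies and gives $R=p+E(\|g\|^2-2\operatorname{div}g)$.

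Let $\pi_j$ be the share of $qT$ contributed by block $j$, so that $\sum_j\pi_j\le1$. Summing the derivatives, we obtain

$$
R\le EU(V)+4E\sum_j\hat\omega_j\{1+(A-1)\pi_j\},\qquad U(V)=p+\sum_j\frac{K_j}{b_j}(a_j^2-2a_j). \tag{A.7}
$$

This bound requires only $k_m\ge2$ for $m\ge2$.

*Dominance.* Put $h(x)=x(2\gamma-x)$. Since $1+(A-1)\pi_j\le A\le AK_j/k$, (A.7) gives

$$
R\le p-E\sum_j\frac{K_j}{b_j}h(a_j).
$$

The sum is integrable, because its $j$th term is at most $K_j(2+b_j)$ in absolute value.

Condition on $z$. Applying (3.3) with $B=1/T$ gives $E\{h(V)\mid z\}\ge0$. If $b_j\ge2\gamma$, then $h(a_j)\ge h(V)$, because $h$ decreases on $[\gamma,\infty)$. If $b_j<2\gamma$, then $h(a_j)>0$. Every term thus has a nonnegative conditional mean. With positive probability all the $b_j$ are below $2\gamma$, so $R<p$. This proves Theorem 2.

For Corollary 1, condition (3.4) says that $2\gamma\ge(d+2)/(td)$, which implies $k>2$. Put $h_B(x)=x(2\gamma B-x)$. If $2\gamma B\ge1$, then $h_B\{\phi(BW)\}\ge0$. Otherwise, capping the argument at 1 cannot decrease $h_B$, so

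$$
Eh_B\{\phi(BW)\}\ge Eh_B(BW/t)=\frac{B^2}t\Big(2\gamma-\frac{d+2}{td}\Big)\ge0.
$$

Thus (3.3) holds. ∎

### A.3. An oracle inequality

We use geometrically growing groups, as in Cavalier and Tsybakov (2001) and Peng et al. (2023). Given $\varepsilon\in(0,1)$ and an integer $k\ge2$, set

$$
v_m=v_{m-1}+k+\lfloor\varepsilon v_{m-1}\rfloor.
$$

Let $M$ be the last index with $v_M\le p$, and then reset $v_M=p$. If $p\ge3k$, then

$$
k_m\ge k,\qquad v_m\le(1+3\varepsilon)v_{m-1}+3k,\qquad 2\le M\le1+\frac{\log p}{\log(1+\varepsilon)}. \tag{A.8}
$$

**Lemma 1.** *Fix $\varepsilon,t_0\in(0,1)$. Let $p,d\to\infty$, $t\to t_0$, $k=o(p)$ and $\sigma^2=1$. With these groups, the modified MMA estimator satisfies, for all large $n$ and uniformly in $\theta$,*

$$
R\le\Big\{\frac{1+3\varepsilon}{t_0}+o(1)\Big\}R^*+C\{k+A+\log p+pe^{-dH(t)}\}, \tag{A.9}
$$

$$
R\le p\big[\max\{1,1/t_0-1\}+o(1)\big]+4A. \tag{A.10}
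$$

*Here and below, $C$ denotes constants that depend only on $\varepsilon$ and $t_0$.*

**Proof.** By (A.7), $R\le EU(V)+4(M+A)$. By (2.3),

$$
\min(T,W)\le V\le\min(T,W/t),\qquad V=T\ \text{ if }W\ge tT. \tag{A.11}
$$

Since $a_j/b_j\le1$, we have $U(V)\le p+p(W/t-2)_+$. Together with $E|W-1|\le\sqrt{2/d}$, this proves (A.10). We prove (A.9) in four steps.

*Step 1: the cost of grouping.* Let $R_G$ be the smallest fixed-weight MSE for the $M$ chosen models. Take a minimizer $\lambda$ in (A.1), and replace its entries in each group by the first entry of that group. This does not increase the squared bias.

For $0\le u<1$, let $N(u)=\#\{i:\lambda_i^2>u\}$. If $v_{m-1}<N(u)\le v_m$, the replacement changes this count to $v_m\le(1+3\varepsilon)N(u)+3k$. Integrating over $u$ bounds the variance and gives

$$
R_G\le(1+3\varepsilon)R^*+3k. \tag{A.12}
$$

For fixed weights, $p$ plus (A.5) with $V=1$ is unbiased for the MSE. Its minimum over the weights is $U(1)$, so $EU(1)\le R_G$.

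*Step 2: the cost of using $V$.* We have

$$
U(V)-U(1)=\sum_jK_j\frac{(a_j-1)^2-\{\min(1,b_j)-1\}^2}{b_j}.
$$

Suppose that $V\ge1$. The fraction vanishes for $b_j\le1$. For $b_j>1$, it is at most both $(V-1)^2$ and $(V-1)(1-1/b_j)$.

Suppose that $V<1$. The fraction vanishes for $b_j\le V$ and is at most $(1-V)^2$ for $b_j\ge1$. For $V<b_j<1$, it equals $(1-V/b_j)(2-V-b_j)\le2(1-V)^2$.

With $D=\sum_jK_j(1-1/b_j)_+\le p$, we conclude that

$$
R\le R_G+4(M+A)+2pE(1-V)_+^2+E\min\{p(V-1)_+^2,\ (V-1)_+D\}. \tag{A.13}
$$

*Step 3: a bound for all $\theta$.* Direct calculation gives $U(1)=v_1+D-\sum_jK_j(1-b_j)_+$. The last sum is at most $\sum_{m\ge2}(k_m-S_m)_+$. A noncentral chi-square variable is stochastically larger than the corresponding central one, so

$$
ED\le R_G+\sum_{m\ge2}\sqrt{2k_m}\le R_G+\sqrt{2pM}.
$$

The same ordering and (A.11) give $E(1-V)_+^2\le2/q+2/d$. Also, $(V-1)_+\le1/t-1+|W-1|/t$. Substitution in (A.13) yields

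$$
R\le R_G/t+4A+\xi_np, \tag{A.14}
$$

where $\xi_n\to0$ is positive and does not depend on $\theta$.

*Step 4: a bound for $R^*\le p/8$.* For $i>p-q$, monotonicity of the minimizer in (A.1) gives $(p/2)\lambda_i^2\le R^*$, so $\lambda_i\le1/2$. Hence $\Delta:=\sum_{i>p-q}\theta_i^2\le4R^*$, and

$$
pE(T-1)^2=\frac{p(\Delta^2+4\Delta+2q)}{q^2}\le C\{1+(R^*)^2/p\}. \tag{A.15}
$$

By (A.11),

$$
(V-1)_+^2\le(T-1)^2,\qquad (1-V)_+^2\le(T-1)^2+\mathbf 1\{W<tT\}.
$$

We claim that, for large $n$,

$$
P(W<tT\mid T)\le Ce^{-dH(t)}+C(T-1)^2. \tag{A.16}
$$

Put $t_1=(1+t_0)/2$ and consider three cases.

- If $T\le1+1/d$, use Chernoff's bound and $H\{t(1+1/d)\}\ge H(t)-1/(2d)$.
- If $1+1/d<T\le t_1/t$, the probability is at most $e^{-dH(t_1)}\le Cd^{-2}\le C(T-1)^2$.
- If $T>t_1/t$, then $(T-1)^2$ is bounded away from zero.

This proves (A.16). Combining (A.13), (A.15) and (A.16) gives

$$
R\le R_G+C\{M+A+(R^*)^2/p+pe^{-dH(t)}\}. \tag{A.17}
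$$

Use (A.17) when $R^*\le\sqrt{\xi_n}\,p$, and (A.14) otherwise. In the first case $(R^*)^2/p\le\sqrt{\xi_n}R^*$, and in the second $\xi_np\le\sqrt{\xi_n}R^*$. Now (A.8) and (A.12) give (A.9). ∎

### A.4. Proof of Theorem 3

*Lower bounds.* For part (i), we may pass to a subsequence and assume that $\Lambda$ is bounded, as it is in part (ii).

Take $\lambda_i=1-B$ for $i\ge2$ in (A.1). This shows that the average of $R^*$ under the prior of Appendix A.1 is at most $pB(1-B)+B$. Therefore

$$
\bar R_B\le\Lambda\{pB(1-B)+B(1+r)\},\qquad \bar R_B\le\Gamma pB. \tag{A.18}
$$

By (A.2), $\bar R_B\ge pB(1-B)$. Hence $\liminf\Lambda\ge1$, and letting $B\downarrow0$ gives $\Gamma\ge1$. This settles the case $c=\infty$.

Let $c<\infty$ and fix $B\in(\tau,1)$, so that $cH(B)<1$. Since $R^*=1$ at $(0,1)$,

$$
\bar R_1/p\le\Lambda(1+r)/p=O(e^{-L}).
$$

For each fixed $\eta\in(0,1)$, (A.3) now gives

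$$
\{E\psi(BW)-\eta\}_+^2\le\exp[-L\{1-cH(B)+o(1)\}]\to0.
$$

Thus $E\psi(BW)\to0$, and (A.2) gives

$$
\bar R_B\ge p\{B(1-B)+(1-B)^2-o(1)\}=p\{1-B-o(1)\}.
$$

Comparison with (A.18) yields $\liminf\Lambda\ge1/B$ and $\liminf\Gamma\ge1/B-1$. Letting $B\downarrow\tau$ proves (i) and (ii).

*Attainment.* Apply Lemma 1 with $A=1$, $k=2$ and a fixed $t=t_0<\tau$. Since $cH(t_0)>1$, we have $pe^{-dH(t_0)}=re^{L-dH(t_0)}=o(r)$. Hence

$$
\limsup\Lambda\le(1+3\varepsilon)/t_0,\qquad \limsup\Gamma\le\max\{1,1/t_0-1\}.
$$

A diagonal choice with $\varepsilon\downarrow0$ and $t_0\uparrow\tau$ proves (iii). ∎

### A.5. Proof of Theorem 4

*Parts (ii) and (iii).* Evaluating (2.4) at $\beta=0$ and using (3.2) gives

$$
\Lambda_D\ge\exp\Big\{L-\kappa d-\sqrt{(d\log d)/8}-O(\sqrt d)\Big\}.
$$

This proves (ii) and the lower bound in (iii).

For the upper bound, fix $t=t_0\in(1/2,1)$, $A=1$ and an integer $k>4/(2-1/t_0)$, and use the groups of Appendix A.3. Corollary 1 gives strict dominance for large $n$, and Lemma 1 gives

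$$
\Lambda\le(1+3\varepsilon)/t_0+o(1)+Ce^{L-dH(t_0)}. \tag{A.19}
$$

Letting $t_0\downarrow1/2$ completes (iii).

*Part (i) with $c>1/\kappa$.* Use the same estimator with $t_0\in(1/2,\tau)$. The last term of (A.19) tends to zero. Let $\varepsilon\downarrow0$ and $t_0\uparrow\tau$ diagonally, slowly enough that (3.4) continues to hold. Theorem 3(i) supplies the matching lower bound.

*Part (i) with $c=1/\kappa$.* This is the only other case that the hypothesis allows. Fix $\alpha'\in(\alpha,1)$ and set

$$
t=\frac12-\alpha'\sqrt{\frac{\log d}{2d}},\qquad A=\sqrt d,\qquad k=2d,\qquad\text{so that }\gamma=1-d^{-1/2}.
$$

Since $H$ is convex and $H'(1/2)=-1/2$,

$$
dH(t)\ge\kappa d+\alpha'\sqrt{(d\log d)/8}.
$$

Hence $pe^{-dH(t)}=o(r)$. Also $k+A=O(L)=o(r)$. Lemma 1 gives $\limsup\Lambda\le2(1+3\varepsilon)$, and we again let $\varepsilon\downarrow0$ diagonally.

It remains to verify (3.3) for large $d$. With $Y=\phi(BW)/(\gamma B)$, that condition reads $E(Y-1)^2\le1$. Put $s_0=t\gamma$ and $\delta=d^{-1/2}\log d$. Since $\gamma^{A-1}\to e^{-1}<1/2$, for large $d$ we have $(s/t)^A\le s$ on $(0,s_0]$. Thus $\phi(s)=s$ on that interval. The estimates below are uniform in $B$ within each case.

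*Case 1: $\gamma B\ge1/2$.* Here $0\le Y\le2$, so the condition holds.

*Case 2: $1/2-\delta\le\gamma B<1/2$.* For large $d$, we always have

$$
(Y-1)^2\le\{1/(\gamma B)-1\}^2\le1+9\delta.
$$

On the event $G=\{1/2\le W\le2t\gamma^2\}$, we have $BW\le s_0$, so $Y=W/\gamma\in[1/2,1]$. Therefore

$$
E(Y-1)^2\le1+9\delta-\tfrac34P(G).
$$

Now $2t\gamma^2\ge1-(\alpha'\sqrt{\log d}+\sqrt2)\sqrt{2/d}$. With $\Phi$ the standard normal distribution function, the Berry–Esseen theorem gives

$$
P(G)\ge\Phi\big(-\alpha'\sqrt{\log d}-\sqrt2\big)-O(d^{-1/2})=d^{-\alpha'^2/2+o(1)}.
$$

Since $\alpha'<1$, this is of larger order than $\delta$, and the condition holds.

*Case 3: $\gamma B<1/2-\delta$.* For large $d$, we have $s_0-B\ge\delta/2$. If $BW\le s_0$, then $Y=W/\gamma$. Otherwise $(Y-1)^2\le(\gamma B)^{-2}$. Chebyshev's inequality gives

$$
E(Y-1)^2\le E(W/\gamma-1)^2+\frac{2}{\gamma^2d(s_0-B)^2}=O\{(\log d)^{-2}\},
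$$

which is below 1 for large $d$.

Thus (3.3) holds, and Theorem 2 gives strict dominance. ∎

### A.6. Proof of Proposition 1

Let $\theta=0$ and $\sigma^2=1$. By (A.6) with $V=W$, the loss is

$$
\sum_{i\le v_1}z_i^2+\sum_jK_j\frac{(b_j-W)_+^2}{b_j}.
$$

The function $b\mapsto(b-W)_+^2/b$ is convex on $(0,\infty)$. Apply Jensen's inequality first across the blocks and then over $z$, using $E\sum_jK_jb_j=p-v_1$. This gives

$$
R\ge v_1+(p-v_1)E(1-W)_+^2\ge pE(1-W)_+^2.
$$

The variable $\sqrt d(1-W)$ converges in law to $\mathrm{Normal}(0,2)$ and has bounded fourth moments, so $dE(1-W)_+^2\to1$. Dividing by $R^*+r=1+r$ completes the proof. ∎
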